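# A short proof of value consistency for forest-based dynamic treatment regimes with censored survival outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the consistency and rate of convergence of the treatment regime estimator of Cho, Holloway, Couper and Kosorok. The proof uses a one-line recursion that compares a Kaplan–Meier curve with an inverse probability weighted average, and it measures errors on average rather than uniformly. The published theorem needs a repair, since a two-stage example satisfies its assumptions and has non-vanishing regret. We prove it for the original estimator when the stage censoring indicator is also the censoring indicator of the remaining life. The same proof dispenses with this condition if two steps of the estimator are interchanged.

*Keywords:* Dynamic treatment regime; Inverse probability weighting; Kaplan–Meier estimator; Random forest; Survival analysis.

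## 1 Introduction

Patients with a chronic disease are treated repeatedly, and each decision changes the circumstances of the next. A dynamic treatment regime specifies every decision as a function of the patient's history. When the outcome is survival, the regime must be learned from patients who fail, drop out and return at different times.

Goldberg & Kosorok (2012) treated this problem by weighted Q-learning, with censoring independent of the covariates. Cho et al. (2023) allowed covariate-dependent censoring and passed whole survival curves backward through random forests. Their main result, Theorem 3, says that the value of the estimated regime converges to the optimal value. Their Theorem 4 and Corollary 1 give a rate.

They use two arguments under two sets of assumptions. Each passes through a bound on the forest that is uniform in time and history, their Theorems 1 and 2. Zhou et al. (2024) and She et al. (2025) build on the same route. Uniform bounds for related forests appear in Cui et al. (2022) and Bladt & Lemvig (2026).

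In this paper we obtain consistency and the rate from one inequality, without a uniform bound on the forest. There are two simplifications. First, the error of a Kaplan–Meier curve relative to a weighted average evolves by convex combinations, so it never exceeds the error in the total weight. This requires no lower bound on the risk set. Second, only the average diameter of the leaves matters, and this shrinks for every covariate distribution. The only probability inequalities needed beyond Chebyshev's are those of Hoeffding, Doob, and Vapnik and Chervonenkis.

**The theorem cannot be proved exactly as printed.** Section 4 gives a counterexample. The estimator lets a patient censored during a stage pass mass to patients who have already left that stage. We prove two repaired statements at once. One keeps the estimator and adds a condition that excludes this overlap. The other allows the overlap and redistributes the censored mass before appending the next stage. Section 3 records how we read the remaining assumptions, and one borderline case that we do not cover.

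Several ingredients are borrowed.

- The link between Kaplan–Meier curves and inverse weighting is classical (Satten & Datta, 2001). Lemma 1 is a discrete relative of the Duhamel equation (Gill & Johansen, 1990), in the spirit of Bitouzé et al. (1999).
- The union bound over possible leaves follows Wager & Walther (2015). Reeve (2024) uses Doob's inequality similarly for empirical distribution functions.
- Lemma 4 adapts arguments for regular and median trees (Devroye et al., 1996, Ch. 20; Meinshausen, 2006; Duroux & Scornet, 2018).
- The regret decomposition is that of Murphy (2005). Propagating averaged errors is standard in fitted value iteration (Munos & Szepesvári, 2008).

Section 2 describes the estimator, Section 3 states the results, Section 4 gives the counterexample and Section 5 concludes. All proofs are in the Supplementary Material below. We follow the main text and numbering of the May 2022 arXiv version of Cho et al.; its supplement was not available to us.

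## 2 The method

### 2.1 Data setup and notation

Rescale time so that the study has length $\tau=1$. There are $n$ independent and identically distributed patients and at most $K$ stages. A patient enters stage $k$ at time $B_k$ with history $H_k\in\mathcal H_k\subset[0,1]^{d_k}$, and receives a treatment $A_k$ from a finite set $\mathcal A_k\subset[0,1]$. Here $B_1=0$, and each $B_k$ is non-random or a coordinate of $H_k$. We write $x=(h,a)$, and $b$ for the entry time belonging to $x$.

Without censoring, stage $k$ lasts $V_k$ and ends in failure or, if $k<K$, in an advance to the next stage. The remaining life $L_k$ is $V_k+L_{k+1}$ after an advance and $V_k$ otherwise. With censoring time $C_k$, we observe $X_k=V_k\wedge C_k$ and $\delta_k=1(V_k\le C_k)$. If $\delta_k=1$, we also observe how the stage ended and any next history. The end of the study does not count as censoring: values $V_k>1-B_k$ and $C_k\ge1-B_k$ are recorded as $\infty$.

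Survival curves equal one on the negative axis. Both criteria of Cho et al. have the form
$$\phi_b(S)=\int S(t-b)\,\nu(dt).$$
Lebesgue measure on $[0,1]$ gives the truncated mean, and a unit mass at $t_0\in(0,1]$ gives the survival probability. The functional is linear in $S$ and nondecreasing in $b$, and $\phi_b\{S(\cdot-v)\}=\phi_{b+v}(S)$.

For $k=K,\dots,1$, let $S_k(\cdot\mid x)$ be the survival function of $L_k$ when later treatments follow $\pi^*$. Put
$$Q_k(x)=\phi_b\{S_k(\cdot\mid x)\},\qquad Q_k^*(h)=\max_aQ_k(h,a),$$
and let $\pi_k^*(h)$ attain the maximum. The value $\mathcal V(\pi)$ is $\phi_0$ of the survival function under the regime $\pi$.

### 2.2 Overview of the method

The estimator repeats three steps for $k=K,\dots,1$. We drop the stage index from patient-level quantities.

1. Give patient $i$ the curve $Y_i(t)=\hat S^*_{k+1}(t-X_i\mid H_{k+1,i})$ if an advance is observed, and $Y_i(t)=1(X_i>t)$ otherwise. In the sampled version, replace the former by the empirical survival function of one or more independent draws from it. Put $F_i=1-Y_i$.
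2. Grow finitely many trees by axis-parallel splits on $x_i=(H_{k,i},A_{k,i})$, either pooled or separately by arm. Compute a curve $\hat S_R$ in each leaf $R$. Let $\hat S_k(\cdot\mid x)$ be the average over trees of the curves of the leaves containing $x$.
3. Let $\hat\pi_k(h)$ maximize $\phi_b\{\hat S_k(\cdot\mid h,a)\}$, and put $\hat S_k^*(\cdot\mid h)=\hat S_k\{\cdot\mid h,\hat\pi_k(h)\}$.

Write $m_R$ for the number of patients in $R$, $\operatorname{av}_R$ for the average over them, and $\Delta$ for a jump. We consider two leaf rules.

**Rule (a), augment first.** With $0/0=0$,
$$\hat S_R(t)=\prod_{s\le t}\{1-\lambda(s)\},\qquad \lambda(s)=\frac{\operatorname{av}_R\,\delta_i\Delta F_i(s)}{\operatorname{av}_R\,Y_i(s-)}.\tag{1}$$
This is the rule that Cho et al. describe. For one draw it is the Kaplan–Meier estimator of the augmented times with indicators $\delta_i$. For full curves it is the limit of that estimator under infinitely many draws.

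**Rule (b), redistribute first.** Put $\hat S_R=1-\sum_{i\in R}w_iF_i$. Here $w_i$ is the mass given to patient $i$ by the Kaplan–Meier estimator of the pairs $(X_i,\delta_i)$, with tied events sharing equally. These are the weights of Stute (1993), applied within a leaf.

## 3 Theoretical properties

### 3.1 Properties of the forests

**Assumption 1** (Identification). Stable unit treatment values and sequential ignorability hold. Given the past, the outcome of stage $k$, consisting of $V_k$, the type of ending and $H_{k+1}$, has a law that depends only on $(H_k,A_k)$. The time $C_k$ is conditionally independent of this outcome, with survival function $G_k(\cdot\mid H_k,A_k)$. For some $c>0$, $\operatorname{pr}(A_k=a\mid H_k)\ge c$. Stage $K$ is observed with positive probability.

**Assumption 2** (Smoothness and follow-up). The functions $S_k(t\mid x)$ and $G_k(t\mid x)$ are $\Lambda$-Lipschitz in $x$ for the $\ell_1$ norm, uniformly in $t$. Moreover, $\operatorname{pr}(C_k=\infty\mid x)\ge c$.

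**Assumption 3** (Trees). Each daughter node holds at least a fraction $\alpha\in(0,1/2]$ of its parent's patients. Each leaf holds at least $n_{\min}$ patients, and at most $c_0n_{\min}$ unless it is a single point. With $d$ the largest number of splitting variables and $0<\varphi<1$, one of the following holds.

- *Random splits.* Given the data and the earlier splits, each variable that is not constant on the node is chosen with probability at least $\varphi/d$.
- *Stratified splits.* Every leaf at depth $s$ has been split at least $\lfloor s\varphi/d\rfloor$ times on each variable.

The splits may otherwise depend on the outcomes in any way. These are the assumptions of Cho et al., without their density bounds and with three readings made explicit. We take independent censoring to concern the whole outcome of a stage, not only $L_k$. We bound leaf sizes above, since otherwise a tree need not split at all. We take their Lipschitz range $t\le\tau-B_k$ to extend to the longer of the two horizons, after which both curves are constant.

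The next condition is the addition. It is used only for rule (a).

**Assumption 4** (No overlap). Almost surely, a patient who is observed to advance from stage $k$ has $C_k=\infty$.

Under the lower bound on survival assumed by Cho et al., this is equivalent to $\delta_k=1(L_k\le C_k)$. It thus says that $\delta_k$ is the censoring indicator of the remaining life, which is how (1) treats it. It holds when the next visit is scheduled from $(H_k,A_k)$, once censoring times at or after that visit are recorded as $\infty$.

Below, $\lesssim$ hides constants that do not depend on $n$, $n_{\min}$ or the number of trees. The first lemma is deterministic.

**Lemma 1** (Comparison with a weighted average). *Let $\hat F=1-\hat S_R$ be given by (1), for any survival curves $Y_i$ with finitely many jumps. For any positive function $g$, put*
$$\tilde F(t)=\operatorname{av}_R\sum_{s\le t}\frac{\delta_i\Delta F_i(s)}{g(s)},\qquad Z(t)=\tilde F(t-)+\frac{\operatorname{av}_RY_i(t-)}{g(t)},\qquad z=\sup_{t\ge0}|Z(t)-1|.$$
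*Then $\|\hat F-\tilde F\|_\infty\le z$. Moreover, $\sum_t|\Delta\hat F(t)-\Delta\tilde F(t)|\le4z/\epsilon+2\epsilon$ for $0<\epsilon\le1$.*

Let $g_i(t)=\operatorname{pr}(C_i\ge t\mid x_i)$ for $t\in[0,\infty]$, and define
$$M_i(t)=\frac{1(C_i\ge V_i\wedge t)}{g_i(V_i\wedge t)},\qquad W_i=M_i(\infty)=\frac{\delta_i}{g_i(V_i)}.$$
Both lie in $[0,1/c]$. Let $D_R$ be the sum over coordinates of their ranges on $R\cap(\mathcal H_k\times\mathcal A_k)$.

**Lemma 2** (Leaf curves). *Suppose Assumptions 1 and 2 hold, together with Assumption 4 if rule (a) is used. For every leaf and $0<\epsilon\le1$,*
$$\|\hat S_R-\operatorname{av}_RW_iY_i\|_\infty\lesssim\frac{\|\operatorname{av}_RM_i-1\|_\infty+D_R}{\epsilon}+\epsilon.$$

Let $P_k$ be the sub-probability law of $H_k$ on the event that stage $k$ is observed. Let $\hat P_k$ put mass $1/n$ on each observed $H_{k,i}$, and write $\mu_k=P_k+\hat P_k$. Put $\eta=c^{-1}\{(d+2)\log n/n_{\min}\}^{1/2}$.

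**Lemma 3** (Concentration). *Suppose Assumptions 1 and 2 hold and $n_{\min}\ge\log n$. With probability $1-O(1/n)$, each statement below holds simultaneously for all boxes $R$ with $m_R\ge n_{\min}$.*

1. *$|\operatorname{av}_R\{\zeta_i-E(\zeta_i\mid\mathcal F)\}|\le\eta$, for any given variables $\zeta_i\in[0,1/c]$ that are conditionally independent given a $\sigma$-field $\mathcal F$ determining the $x_i$.*
2. *$\|\operatorname{av}_RM_i-1\|_\infty\le\eta$.*
3. *$\mu_k\{h:(h,a)\in R\}\lesssim m_R/n$ for every $a$.*

**Lemma 4** (Average diameter). *Under Assumption 3, the leaves of each tree satisfy $E\sum_R(m_R/n)D_R\lesssim(n_{\min}/n)^\theta$, where*
$$\theta=\frac{\log(1-\alpha\varphi/d)}{\log\alpha}\ \text{ for random splits},\qquad\theta=\frac{\varphi}{d}\,\frac{\log(1-\alpha)}{\log\alpha}\ \text{ for stratified splits}.$$

### 3.2 Convergence properties of the regime estimator

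Patients in one leaf may enter the stage at slightly different times, and the following modulus measures the cost of this. Call the visit times *categorical* if every $B_k$ takes finitely many values. Given $\epsilon>0$, put $\epsilon_k=0$ in that case and $\epsilon_k=(k-1)\epsilon$ otherwise, with $\epsilon_0=0$. Define
$$\omega_k(x)=(\phi_{b+\epsilon_k}-\phi_{b-\epsilon_k})\{S_k(\cdot\mid x)\},\qquad\omega(\epsilon)=\max_kE\{\omega_k(H_k,A_k)\,1(\text{stage }k\text{ is observed})\}.$$

**Theorem 1** (Regret of the estimated regime). *Suppose Assumptions 1–3 hold. Let the leaves use rule (a) under Assumption 4, or rule (b). For either criterion, pooled or separate forests, full or sampled curves, and any number of trees, the regret $\mathcal V(\pi^*)-\mathcal V(\hat\pi)$ is nonnegative and*
$$E\{\mathcal V(\pi^*)-\mathcal V(\hat\pi)\}\lesssim\sqrt{\rho_n}+\omega(\sqrt{\rho_n}),\qquad\rho_n=\Big(\frac{\log n}{n_{\min}}\Big)^{1/2}+\Big(\frac{n_{\min}}{n}\Big)^\theta.$$

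Call the visit times *continuous* if, for each $k\ge2$, $B_k$ is a coordinate of $H_k$ and $P_k$ has a bounded density with respect to Lebesgue measure in that coordinate times a finite measure in the others. Continuous coordinates satisfy this under Assumption 4 or 8 of Cho et al.

**Corollary 1** (Consistency and rate). *In the setting of Theorem 1, suppose that the criterion is the truncated mean, or that the visit times are categorical or continuous. Then*
$$\mathcal V(\pi^*)-\mathcal V(\hat\pi)=O_P(\sqrt{\rho_n}).$$
*The regret therefore tends to zero in probability if $\log n\ll n_{\min}\ll n$. For other visit times, this last conclusion holds for the survival criterion provided that $\operatorname{pr}(B_k+L_k=t_0)=0$ for $k\ge2$.*

The consistency statement is the repaired form of Theorem 3 of Cho et al., and it covers their range $n_{\min}\asymp n^\beta$, $1/2<\beta<1$. For separate forests with stratified splits, $\rho_n\lesssim r_n$ in their notation, because their exponent is $0.991\,\theta$ and their variance term is larger. This gives the rate in their Theorem 4. Taking $n_{\min}\asymp n^{2\theta/(1+2\theta)}$ gives the polynomial rate $n^{-\theta/(2+4\theta)}(\log n)^{1/4}$, as in their Corollary 1.

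The borderline case is the survival criterion with visit times that mix discrete and continuous values. There we require no atom of failure exactly at $t_0$, and the rate involves $\omega$.

## 4 An example with overlapping censoring and visits

Take $K=2$ and, in unscaled time, $\tau=4$ and $t_0=3.5$. Each history is one uniform covariate, independent of everything else, and treatments are assigned by fair coins.

- Under $A_1=1$, half of the patients advance at time 1 and the others fail at time 3.
- Under $A_1=0$, nobody advances. A fraction $2/5$ fail at time 3 and the others survive the study.
- Independently of everything else, $C_1$ is $2$ or $\infty$ with equal probability.
- Nobody fails or is censored in stage 2.

Grow separate forests by median splits, with $n_{\min}\asymp n^{3/4}$. All the assumptions of Cho et al. hold: the curves do not depend on the covariates, $S_1G_1\ge1/4$, and a quarter of the patients reach stage 2 in the limit.

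The probability of surviving time 3 is $1/2$ in arm 1 and $3/5$ in arm 0. Since $\hat S_2\equiv1$, full and sampled curves coincide. The leaves do not depend on the outcomes, so the law of large numbers applies within them.

In arm 1, the risk set of (1) at time 3 contains the half who advanced and the quarter who stayed uncensored, and this quarter fails. Hence
$$\hat S_1(3\mid h,1)\to1-\frac{1/4}{3/4}=\frac23,\qquad\hat S_1(3\mid h,0)\to\frac35$$
in probability, for every $h$. Rule (a) therefore selects the worse arm. The truncated mean is $3+S(3)$, so the regret tends to $1/10$ under both criteria.

This contradicts Theorems 1–4 of Cho et al. as printed, for the leaf rule (1). Rule (b) gives the correct limit $1/2$ in arm 1.

## 5 Discussion

Only the scalar $Q_k^*$ has to be estimated well at the next stage, so ties between treatments with different survival curves cause no difficulty. We neither use nor claim a uniform bound on the estimated curves.

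When visit times are random and compete with dropout, Assumption 4 will usually fail. Rule (b) is then the one supported by Theorem 1, and it leaves the tree-growing algorithm unchanged. We have not studied its finite-sample performance, or the effect of resampling patients within trees.

## Supplementary material

### A Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* By the definitions,
$$\Delta\hat F(t)=\lambda(t)\{1-\hat F(t-)\},\qquad\Delta\tilde F(t)=\lambda(t)\{Z(t)-\tilde F(t-)\}.$$
Thus $\Gamma=\hat F-\tilde F$ satisfies
$$\Gamma(t)=\{1-\lambda(t)\}\,\Gamma(t-)+\lambda(t)\{1-Z(t)\}.$$
Since $0\le\lambda\le1$ and $\Gamma(0-)=0$, induction over the jumps gives $|\Gamma|\le z$.

It follows that $|\Delta\Gamma|\le2z\lambda$. At times with $1-\hat F(t-)>\epsilon$ we have $\lambda\le\Delta\hat F/\epsilon$, so these times contribute at most $2z/\epsilon$ to $\sum|\Delta\Gamma|$. The other times form a half-line. On it $\hat F$ increases by at most $\epsilon$, and hence $\tilde F$ by at most $\epsilon+2z$. The total is at most $2z/\epsilon+2\epsilon+2z$. ∎

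*Proof of Lemma 2.* Apply Lemma 1 with $g=g_j$ for one patient $j$ in the leaf. By Assumption 2, $|1/g-1/g_i|\le\Lambda D_R/c^2$ for every patient $i$ in the leaf. Each patient contributes total mass at most one to $Z(t)$ and to $\tilde F(t)$ before weighting. Replacing $g$ by $g_i$ in the $i$th summands therefore changes both by at most $\Lambda D_R/c^2$.

Consider rule (a). After this replacement, the $i$th summands of $Z(t)$ and $\tilde F(t)$ are $M_i(t)$ and $W_iF_i(t)$. If $Y_i(t)=1(X_i>t)$, this follows by checking the cases $V_i<t$ and $V_i\ge t$.

For a patient who advances, $Y_i=1$ before $V_i$. Also $g_i$ is almost surely constant on $[V_i,\infty]$, because Assumptions 1 and 4 give
$$E[1(\text{advance})\{g_i(V_i)-g_i(\infty)\}]=\operatorname{pr}(\text{advance},\,V_i\le C_i<\infty)=0.$$
The summand of $Z(t)$ is then $1/g_i(t)$ for $t\le V_i$ and $\{F_i(t-)+Y_i(t-)\}/g_i(V_i)=W_i$ afterwards. This is $M_i(t)$, whatever the appended curve, and the summand of $\tilde F(t)$ is $W_iF_i(t)$. Consequently
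$$z\lesssim\|\operatorname{av}_RM_i-1\|_\infty+D_R,\tag{2}$$
and Lemma 1 gives $\|1-\hat S_R-\operatorname{av}_RW_iF_i\|_\infty\lesssim z+D_R$.

For rule (b), apply Lemma 1 to the unaugmented curves $1(X_i>t)$. Then (2) holds without Assumption 4. The second bound of Lemma 1 gives
$$\sum_{i\in R:\,X_i<\infty}|w_i-W_i/m_R|\lesssim z/\epsilon+\epsilon+D_R.$$
The same quantity bounds $\|1-\hat S_R-\operatorname{av}_RW_iF_i\|_\infty$, because $0\le F_i\le1$ and $F_i=0$ when $X_i=\infty$.

Under either rule, it remains to note that $1-\operatorname{av}_RW_iF_i$ and $\operatorname{av}_RW_iY_i$ differ by $|\operatorname{av}_RM_i(\infty)-1|$. ∎

### B Proofs of Lemmas 3 and 4

*Proof of Lemma 3.* Given the $x_i$, boxes pick out at most $n^{2d+2}$ nonempty sets of patients, since each set is determined by its extreme coordinates. For one set of size at least $n_{\min}$, Hoeffding's inequality bounds the failure probability in part 1 by
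$$2\exp(-2c^2n_{\min}\eta^2)=2n^{-2d-4}.$$
A union bound proves part 1.

Given all the $(x_i,V_i)$, the $M_i$ are independent left-continuous martingales with mean one. Indeed, $1(C\ge t)/\operatorname{pr}(C\ge t)$ is a martingale in $t$, and $M_i$ is this process stopped at $V_i$. Apply Doob's maximal inequality to $\exp\{u\sum_i(M_i-1)\}$, and Hoeffding's lemma to the terminal values $W_i$. Optimizing over $u$ gives the same tail bound for the supremum over $t$, and the union bound proves part 2.

For part 3 we use the relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Theorem 5.1). Let a class of events cut at most $N$ subsets from any $2n$ points, and put $v=\log(4nN)/n$. With probability at least $1-2/n$, the true and empirical probabilities $p$ and $\hat p$ of every event in the class satisfy
$$p-\hat p\le2\sqrt{pv},\qquad\hat p-p\le2\sqrt{\hat pv}.$$
Hence $p\le2\hat p+4v$ and $\hat p\le2p+4v$.

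Apply this to the events that stage $k$ is observed and $(H_k,A_k)$, or $H_k$, lies in a box. Here $v\lesssim\log n/n\le m_R/n$. With $R^a=\{h:(h,a)\in R\}$, positivity gives
$$cP_k(R^a)\le2m_R/n+4v,\qquad\hat P_k(R^a)\le2P_k(R^a)+4v.\qquad∎$$

*Proof of Lemma 4.* Condition on the data and the curves $Y_i$. Choose one of the $N$ patients at the root uniformly at random, and follow that patient down the tree. Let $\ell_j$ be the range of coordinate $j$ in the current node.

After a split on $j$, the two daughter ranges sum to at most $\ell_j$, and each daughter is entered with probability at most $1-\alpha$. Such a split therefore multiplies the expected range by at most $1-\alpha$. Other splits do not increase it. The path ends at a single point, where $\ell_j=0$, or has length at least
$$s_0=\log\{N/(c_0n_{\min})\}/\log(1/\alpha).$$

For random splits, it follows that $E\ell_j\le(1-\alpha\varphi/d)^{s_0}$ at the leaf. For stratified splits, let $n_j$ count the splits on $j$ so far. Then $\ell_j(1-\alpha)^{-n_j}$ is a supermartingale, so $E\ell_j\le(1-\alpha)^{s_0\varphi/d-1}$.

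In both cases $E\sum_R(m_R/N)D_R\lesssim(n_{\min}/N)^\theta$. Multiply by $N/n$, and use $N\le n$ and $\theta\le1$. ∎

### C Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Put $\epsilon=\sqrt{\rho_n}$. The regret is at most one, so we may assume that $\rho_n$ is below a small constant. Then $n_{\min}\ge\log n$, and $\epsilon$ is smaller than any gap between categorical visit times. By Chebyshev's inequality, every arm at every stage has at least $n_{\min}$ patients with probability $1-O(1/n)$. The estimator may be defined arbitrarily otherwise.

**Step 1: from regret to estimation error.** For a patient at stage $k$, let $\xi_i=Q^*_{k+1}(H_{k+1,i})$ if the uncensored stage ends in an advance, and $\xi_i=\phi_{B_i}\{1(V_i>\cdot)\}$ otherwise. The definition of $Q_k$ and independent censoring give
$$E(\xi_i\mid x_i)=E(W_i\xi_i\mid x_i)=Q_k(x_i).\tag{3}$$
Let $P_k^\pi$ be the sub-probability law of $H_k$ under $\pi$ without censoring. Telescoping (3) along a trajectory gives
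$$\mathcal V(\pi^*)-\mathcal V(\pi)=\sum_k\int\big[Q_k^*(h)-Q_k\{h,\pi_k(h)\}\big]\,dP_k^\pi(h)\ \ge0.$$
At each stage, an observed patient receives the treatment prescribed by $\pi$ and escapes censoring with conditional probability at least $c^2$. Hence $P_k^\pi\le c^{-2(k-1)}P_k$ for every $\pi$.

Define $e_{K+1}=0$ and
$$e_k(h)=\max_a\sup_{|s|\le\epsilon_{k-1}}\big|\phi_{b+s}\{\hat S_k(\cdot\mid h,a)\}-Q_k(h,a)\big|.$$
Since $\hat\pi_k$ maximizes the estimate at $s=0$, we have $Q_k^*(h)-Q_k\{h,\hat\pi_k(h)\}\le2e_k(h)$. Therefore
$$\mathcal V(\pi^*)-\mathcal V(\hat\pi)\lesssim\sum_k\int e_k\,d\mu_k,\tag{4}$$
$$\big|\phi_{b+s}\{\hat S_k^*(\cdot\mid h)\}-Q_k^*(h)\big|\le3e_k(h)\qquad(|s|\le\epsilon_{k-1}).\tag{5}$$

**Step 2: one leaf.** Let $Y_i^\circ$ be the curve of patient $i$ before any draws. Define
$$u_i=\begin{cases}3e_{k+1}(H_{k+1,i})&\text{if an advance is observed},\\(\phi_{B_i+\epsilon_k}-\phi_{B_i-\epsilon_k})(Y_i^\circ)&\text{if }\delta_i=1\text{ without an advance},\\0&\text{if }\delta_i=0.\end{cases}$$
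By (5) at stage $k+1$ in the first case, and by monotonicity in the second,
$$W_i\,\big|\phi_{B_i\pm\epsilon_k}(Y_i^\circ)-\xi_i\big|\le u_i/c.$$

Work on the event of Lemma 3, using its first part three times. Apply it to $W_i\xi_i$ given the $x_i$, and to the two variables $W_i\phi_{B_i\pm\epsilon_k}(Y_i)$ given the data and the later forests. With (3), every leaf then satisfies
$$\big|\operatorname{av}_RW_i\phi_{B_i\pm\epsilon_k}(Y_i)-\operatorname{av}_RQ_k(x_i)\big|\le2\eta+\operatorname{av}_Ru_i/c.\tag{6}$$

Suppose $D_R\le\epsilon$, and take $x\in R$ and $|s|\le\epsilon_{k-1}$. Then $|b-B_i|\le\epsilon_k-\epsilon_{k-1}$ for every patient in $R$. Thus $\operatorname{av}_RW_i\phi_{b+s}(Y_i)$ lies between the two weighted averages in (6). Assumption 2 also gives
$$|Q_k(x_i)-Q_k(x)|\le\omega_k(x_i)+\Lambda D_R.$$
Combining these facts with Lemma 2 and part 2 of Lemma 3,
$$\big|\phi_{b+s}(\hat S_R)-Q_k(x)\big|\lesssim\frac{\eta+D_R}{\epsilon}+\epsilon+\operatorname{av}_R\{u_i+\omega_k(x_i)\}.\tag{7}$$
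If $D_R>\epsilon$, then (7) holds because its left side is at most one.

**Step 3: summing over leaves.** By linearity of $\phi$, $e_k(h)$ is at most the sum over $a$ of the average over trees of the bound (7) for the leaf containing $(h,a)$. Integrate against $\mu_k$. By part 3 of Lemma 3, each leaf receives weight $\lesssim m_R/n$. Each tree therefore contributes at most a constant times
$$\frac\eta\epsilon+\epsilon+\frac1\epsilon\sum_R\frac{m_R}{n}D_R+\frac1n\sum_i\{u_i+\omega_k(x_i)\}.$$

Patients observed to advance contribute $3\int e_{k+1}\,d\hat P_{k+1}$ to $n^{-1}\sum_iu_i$. For the others, $u_i=0$ or $L_k=V_i$, so the conditional expectation of $u_i1(\text{no observed advance})$ given $x_i$ is at most $\omega_k(x_i)$. Take expectations, use Lemma 4, and add $O(1/n)$ for the exceptional events. This gives
$$E\int e_k\,d\mu_k\lesssim E\int e_{k+1}\,d\mu_{k+1}+\frac{\rho_n}{\epsilon}+\epsilon+\omega(\epsilon).$$
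Backward induction and (4) complete the proof. ∎

*Proof of Corollary 1.* For the truncated mean, $\omega_k\le2\epsilon_k$. For categorical visit times, $\omega=0$. For the survival criterion, $\omega_1=0$ and
$$\omega_k(x)=S_k(t_0-b-\epsilon_k\mid x)-S_k(t_0-b+\epsilon_k\mid x).$$
This tends to $\operatorname{pr}(b+L_k=t_0\mid x)$ as $\epsilon\to0$, so dominated convergence proves the last assertion.

For continuous visit times, fix $k\ge2$ and all coordinates of $x$ except $b$. Take possible values $b_1<\dots<b_J$ that are at least $2\epsilon_k$ apart. Monotonicity and Assumption 2 give
$$S_k(t_0-b_j-\epsilon_k\mid b_j)\le S_k(t_0-b_{j+1}+\epsilon_k\mid b_{j+1})+\Lambda(b_{j+1}-b_j).$$
The sum $\sum_j\omega_k(b_j)$ therefore telescopes to at most $1+\Lambda$.

Apply this to the possible values in $y+2\epsilon_k\mathbb Z$, and integrate over $y\in[0,2\epsilon_k)$. We obtain $\int\omega_k\,db\le2\epsilon_k(1+\Lambda)$, and the density bound gives $\omega(\epsilon)\lesssim\epsilon$. In all three cases, Theorem 1 and Markov's inequality yield the stated rate. ∎
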